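# Mixed equilibrium problems and optimization problems with nonsmooth kernels

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixed equilibrium problem; Optimization problem; Auxiliary principle; Bregman distance; Nonexpansive mapping

**Abstract.** Yao, Noor, Zainab and Liou minimize a strongly convex function over the common solutions of a monotone mixed equilibrium problem and countably many nonexpansive fixed point problems. Their auxiliary problem uses a smooth kernel $K$, and its solution map is assumed to be firmly nonexpansive. We show that, in dimension at least two, their scheme can fail without this assumption for every kernel other than a multiple of the squared norm plus an affine function. We give a scheme in Hilbert space that agrees with theirs for the Euclidean kernel and accepts every proper, lower semicontinuous, strongly convex kernel. Suppose that $K$ is finite at the optimal point, the steps vanish and are not summable, and the relaxation parameters stay away from one. If $K$ is bounded on bounded sets, the iterates converge strongly. For an arbitrary kernel and nonincreasing parameters, their weighted means converge strongly. So do the iterates themselves if the objective contains a positive multiple of $K$, or if the steps are $a/n$ and the Bregman distance is continuous at the optimal point. This point may lie on the boundary of the domain of $K$, and no paramonotonicity is required.

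## 1. Introduction

Equilibrium problems in the sense of Blum and Oettli [2] give a common framework for convex minimization, variational inequalities and games. They are often solved by the auxiliary principle [3], in which each step is regularized by a convex function $K$, the *kernel*. A well-chosen kernel simplifies the step or enforces a constraint. Many useful kernels, such as the entropy and those containing an $\ell^1$ or total variation term, are not smooth or not finite everywhere.

Equilibrium conditions frequently come together with fixed point conditions for nonexpansive mappings, and one then wants the best common solution. The two kinds of condition belong to different geometries, that of the kernel and that of the norm. In this paper we combine them in one iteration, with no smoothness assumption on the kernel.

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, $\Theta:H\times H\to\mathbb R$ a bifunction and $\varphi:H\to\mathbb R$. We write $\Omega$ for the solution set of

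$$\text{MEP:}\quad\text{find }x\in C\text{ with }\ \Theta(x,y)+\varphi(y)-\varphi(x)\ge0\quad\forall y\in C.$$

Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $H$ with fixed point sets $F(T_i)$, and put $\Gamma=\Omega\cap\bigcap_iF(T_i)$. Consider

$$\text{OP:}\quad\min_{x\in\Gamma}J(x),\qquad J(x)=\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),$$

where $\mu\ge0$, $u\in H$, $A$ is bounded and self-adjoint, and $h'=\gamma f$ with $f$ Lipschitz.

For $C=H$, Yao, Noor, Zainab and Liou [1, Theorem 3.1], building on Ceng and Yao [4], proved that

$$y_n=S_rx_n,\qquad x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)W_ny_n\tag{1.1}$$

converges to the solution of OP. Here $f$ is a contraction, $S_r$ solves the auxiliary problem, and $W_n$ is the $W$-mapping of the $T_i$. They require $K'$ to be Lipschitz and sequentially weak-to-strong continuous, and $S_r$ to be firmly nonexpansive. The continuity requirement forces $\dim H<\infty$, since strong convexity keeps $K'(e_k)$ away from $K'(0)$ along an orthonormal sequence. Proposition 3.1 shows that, if $\dim H\ge2$, the requirement on $S_r$ cannot be removed from (1.1) for any non-Euclidean kernel.

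Later and related work falls into three groups.

* For the Euclidean kernel, the hypotheses on the mappings and parameters have been much relaxed; see Aoyama and Kohsaka [5] and, recently, Sulaver [6,7].
* For other kernels, the strong convergence theorems of Reich and Sabach [8] and Suantai, Cho and Cholamjiak [9] hold in reflexive Banach spaces. They need a kernel that is bounded and uniformly Fréchet differentiable on bounded sets. See also [10] for a recent hybrid projection method.
* For kernels with a boundary, convergence theorems for the iterates typically ask for a solution in the interior of the domain [11] or for a paramonotone operator [12,13], which excludes general bilinear games. Kiwiel [14] allows nonsmooth kernels for convex minimization. For merely monotone problems there are gap estimates for averaged iterates [15], and last-iterate gap estimates for entropic regularization of zero-sum games with particular schedules [16].

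We run (1.1) in the dual variable, for any proper, lower semicontinuous, strongly convex kernel and $C=\overline{\operatorname{dom}K}$. We also allow the objective $J+\theta K$ with $\theta\ge0$. Assume that $K$ is finite at the optimal point, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$. For monotone $\Theta$ and a strongly convex objective, Theorem 3.1 gives the following.

1. If $K$ is bounded on bounded sets, the iterates converge strongly. No differentiability is needed.
2. For every kernel, if $\alpha_n$ and $\beta_n$ are nonincreasing, the weighted means converge strongly.
3. In the latter situation the iterates converge strongly if $\theta>0$. They also do so if $\alpha_n=a/n$ and the Bregman distance is continuous at the optimal point, as it always is for the entropy on a simplex.

The theorem of [1] is a corollary. To our knowledge, the nonsmooth and boundary cases are new even in finite dimension. Example 3.1 shows that the monotonicity of $\alpha_n$ cannot be omitted in items 2 and 3.

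Anchoring in the dual variable is due to Kohsaka and Takahashi [17]. The function $D$ below is the Fenchel coupling of [18]. Separate estimates of optimality and feasibility for averaged iterates appear in [19], and Step 4 of our proof is in the spirit of Maingé [20]. The usual argument shows that the auxiliary residual tends to zero, which is where smoothness of $K$ enters. We instead build an approximate Lagrange multiplier from finitely many points of $\operatorname{dom}K$ and include the Bregman distances to those points in the Lyapunov function.

## 2. Preliminaries

Throughout, $\varphi$ is convex and lower semicontinuous, $r>0$, and

(H1) $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y$;

(H2) $\Theta(\cdot,y)$ is upper semicontinuous for each $y$;

(H3) $\Theta(x,\cdot)$ is convex and lower semicontinuous for each $x$.

The kernel $K:H\to(-\infty,\infty]$ is proper and lower semicontinuous, and $K-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma>0$. We take $C=\overline{\operatorname{dom}K}$. Standard facts on convex functions and monotone operators are taken from [21].

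Put $\Psi(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$ and

$$Mx=\{v\in H:\Psi(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in H\}.$$

Under the stated conditions $M$ is maximal monotone [22]. The function $\Psi(x,\cdot)$ is continuous, so $Mx\ne\emptyset$ for all $x$. Hence $M$ is locally bounded, and its graph is sequentially closed in the strong$\times$weak topology. Moreover, $\partial K+rM$ is maximal monotone and strongly monotone, and therefore onto. Thus for every $\xi\in H$ the *auxiliary problem*

$$\xi=\zeta+rm,\qquad\zeta\in\partial K(y),\quad m\in My,\tag{2.1}$$

is solvable, with $y$ unique. If $K$ is differentiable and $\xi=K'(x)$, then $y$ is the point $S_rx$ of [1]. Since $\langle m,p-y\rangle\le\Psi(y,p)\le-\Psi(p,y)$, we have

$$\langle m,y-p\rangle\ge0\qquad(y\in C,\ m\in My,\ p\in\Omega).\tag{2.2}$$

The conjugate $K^*$ is finite and has a $1/\sigma$-Lipschitz gradient, and $x=\nabla K^*(\xi)$ if and only if $\xi\in\partial K(x)$. For such a pair and $z\in\operatorname{dom}K$, define

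$$D(z,\xi)=K(z)+K^*(\xi)-\langle\xi,z\rangle=K(z)-K(x)-\langle\xi,z-x\rangle.$$

**Lemma 2.1.** *Let $z\in\operatorname{dom}K$, $\xi,d\in H$ and $x=\nabla K^*(\xi)$.*

(i) *$D(z,\cdot)$ is convex, and $D(z,\xi)\ge\frac\sigma2\|z-x\|^2$.*

(ii) *$D(z,\xi-d)\le D(z,\xi)-\langle d,x-z\rangle+\frac1{2\sigma}\|d\|^2$.*

(iii) *If $t\in\mathbb R$, $\xi'=(1-t)\xi-d$ and $x'=\nabla K^*(\xi')$, then*
$$D(z,\xi')=(1-t)\big[D(z,\xi)-D(x',\xi)\big]+t\big[K(z)-K(x')\big]-\langle d,x'-z\rangle.$$

**Proof.** Part (i) follows from the two expressions for $D$ and strong convexity. Part (ii) is the descent lemma for $K^*$. For (iii), substitute for $\xi'$ in $D(z,\xi')=K(z)-K(x')-\langle\xi',z-x'\rangle$ and use $D(z,\xi)-D(x',\xi)=K(z)-K(x')-\langle\xi,z-x'\rangle$. ∎

**Lemma 2.2.** *Let $s_n,\alpha_n\ge0$, $\sum\alpha_n=\infty$ and $\omega,\delta>0$. Suppose that, for $n\ge n_0$, $s_{n+1}\ge\omega$ implies $s_{n+1}\le s_n-\delta\alpha_n$. Then $s_n<\omega$ for all large $n$.*

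**Proof.** If $s_{n+1}\ge\omega$, backward induction gives $s_{n_0}\ge\delta\sum_{k=n_0}^n\alpha_k$. This is impossible for large $n$. ∎

**Lemma 2.3** (See [23]). *Let $q_0,\dots,q_k$ be real convex functions on a nonempty convex set, and suppose that at no point are they all negative. Then $\sum t_jq_j\ge0$ on that set for some $t_j\ge0$, not all zero.*

## 3. Iterative scheme and strong convergence

Fix $0<\lambda_i\le b<1$, and define

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$

We assume from now on that $\Gamma\cap\operatorname{dom}K\neq\emptyset$.

**Lemma 3.1** (See [24]). *The mappings $W_n$ converge pointwise to a nonexpansive mapping $W$ with $F(W)=\bigcap_iF(T_i)$.*

The mapping $T_1U_{n,2}$ is nonexpansive and fixes $\Gamma$. Consequently $I-W_n$ is monotone and

$$\langle y-W_ny,y-p\rangle\ge\frac1{2\lambda_1}\|y-W_ny\|^2\qquad(y\in H,\ p\in\Gamma).\tag{3.1}$$

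Both properties pass to $W$. For $z\in\operatorname{dom}K$ and $v\in Mz$, define the affine function

$$\ell_{z,v}(x)=\langle rv+\sigma(z-Wz),\,x-z\rangle.$$

**Lemma 3.2.** *$\Gamma=\{x\in C:\ell_{z,v}(x)\le0\text{ for all }z\in\operatorname{dom}K,\ v\in Mz\}$. In particular, $\Gamma$ is closed and convex.*

**Proof.** Points of $\Gamma$ satisfy these inequalities by (2.2) and (3.1). Conversely, let $x\in C$ satisfy them, and fix $y\in\operatorname{dom}K$. For $t\in(0,1)$ choose $x_t\in\operatorname{dom}K$ with $\|x_t-x\|\le t^2$. Put $z_t=(1-t)x_t+ty$, and choose $v_t\in Mz_t$.

As $t\to0$, we have $(z_t-x)/t\to y-x$, and along a subsequence $v_t\rightharpoonup v\in Mx$. Dividing $\ell_{z_t,v_t}(x)\le0$ by $t$ and passing to the limit gives

$$\langle rv+\sigma(x-Wx),\,y-x\rangle\ge0.$$

For $y\in\Gamma\cap\operatorname{dom}K$, this inequality together with (2.2) and (3.1) yields $x=Wx$. For a general $y\in\operatorname{dom}K$ it then yields $\Psi(x,y)\ge\langle v,y-x\rangle\ge0$. By continuity the same holds for $y\in C$, so $x\in\Gamma$. ∎

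Let $\theta\ge0$. Assume that $J-\frac\eta2\|\cdot\|^2$ is convex, where $\eta\ge0$ and $\eta+\theta>0$. If $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ and $f$ is $\kappa$-Lipschitz, one may take $\eta=1+\mu\bar\gamma-\gamma\kappa$ whenever this number is nonnegative. On $C$ put

$$\Phi=J+\theta K,$$

with $\Phi=J$ if $\theta=0$. The function $\Phi$ is lower semicontinuous and strongly convex. It is therefore bounded below, has weakly compact sublevel sets, and has a unique minimizer $x^*$ over $\Gamma$. We assume that $K(x^*)<\infty$, which is automatic if $\theta>0$. For $\theta=0$, the point $x^*$ is the solution of OP.

**Lemma 3.3.** *For every $\delta>0$ there are finitely many $z_j\in\operatorname{dom}K$, $v_j\in Mz_j$ and $t_j\ge0$ such that*

$$\Phi(x)+\sum_jt_j\,\ell_{z_j,v_j}(x)\ge\Phi(x^*)-\delta\qquad(x\in\operatorname{dom}K).$$

**Proof.** The set $Z=\{x\in C:\Phi(x)\le\Phi(x^*)-\delta\}$ is weakly compact and does not meet $\Gamma$. By Lemma 3.2, the weakly open sets $\{\ell_{z,v}>s\}$ with $s>0$ cover $Z$. Hence there are $s>0$ and finitely many $\ell_j=\ell_{z_j,v_j}$ with $\max_j\ell_j>s$ on $Z$.

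Apply Lemma 2.3 on $\operatorname{dom}K$ to $q_0=\Phi-\Phi(x^*)+\delta$ and $q_j=\ell_j-s$. Since $q_j(x^*)<0$ for $j\ge1$, the multiplier $t_0$ is positive. Divide by $t_0$ and drop the terms in $s$. ∎

**Algorithm 3.1.** Let $\alpha_n,\beta_n\in[0,1)$ and $\xi_1\in H$. Given $\xi_n$, put $x_n=\nabla K^*(\xi_n)$, and let $(y_n,\zeta_n,m_n)$ be any solution of (2.1) with $\xi=\xi_n$. Set

$$\begin{cases}w_n=W_ny_n,\qquad\chi_n=\zeta_n+\sigma(w_n-y_n),\\ \pi_n=\beta_n\xi_n+(1-\beta_n)\chi_n,\\ \xi_{n+1}=(1-\theta\alpha_n)\pi_n-\alpha_nd_n,\end{cases}\tag{3.2}$$

where $d_n=(I+\mu A)w_n-\gamma f(x_n)-u$. The choice $d_n=J'(x_n)$ is also allowed.

For $K=\frac12\|\cdot\|^2$, $\sigma=1$, $\theta=0$ and the first choice of $d_n$, this is exactly (1.1).

We say that the Bregman distance is *continuous at $x^*$* if $D(x^*,\xi)\to0$ whenever $\nabla K^*(\xi)\to x^*$. This is the reciprocity condition of [18], imposed at one point. For the entropy on a simplex, $D$ is the Kullback–Leibler divergence, and the condition holds at every point of the simplex.

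**Theorem 3.1.** *Let* (H1)–(H3) *hold, let $\varphi$ be convex and lower semicontinuous, and let $K$ be proper, lower semicontinuous and strongly convex. Assume that $\Gamma\cap\operatorname{dom}K\ne\emptyset$, $\eta+\theta>0$ and $K(x^*)<\infty$, and that*

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\limsup_n\beta_n<1.\tag{3.3}$$

*Then the sequences generated by Algorithm 3.1 have the following properties.*

(a) *If $K$ is bounded on bounded subsets of $H$, or if $\theta>0$ and $x^*\in\operatorname{int}\operatorname{dom}K$, then $x_n$ and $y_n$ converge strongly to $x^*$.*

*For an arbitrary $K$, suppose in addition that $\{\alpha_n\}$ and $\{\beta_n\}$ are nonincreasing.*

(b) *If $\theta>0$, then $x_n$ and $y_n$ converge strongly to $x^*$.*

(c) *If $\theta=0$, then*
$$\frac{\sum_{k\le n}\alpha_k\|x_{k+1}-x^*\|^2}{\sum_{k\le n}\alpha_k}\to0.$$
*In particular, the means $\bar x_n=\sum_{k\le n}\alpha_kx_{k+1}/\sum_{k\le n}\alpha_k$ converge strongly to $x^*$.*

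(d) *If $\theta=0$, $\liminf(\alpha_{n+1}^{-1}-\alpha_n^{-1})>0$ and the Bregman distance is continuous at $x^*$, then $x_n$ and $y_n$ converge strongly to $x^*$.*

**Proof.** All estimates are for large $n$. In particular $\theta\alpha_n\le\frac12$, and

$$\tau_n:=(1-\theta\alpha_n)(1-\beta_n)\in[\tau,1]$$

for some $\tau>0$. The letter $L$ denotes constants independent of $n$. Put

$$a_n=D(x^*,\xi_n),\qquad e_n=\|x_{n+1}-x^*\|,\qquad g_n=\Phi(x_{n+1})-\Phi(x^*),$$

$$\rho_n^2=D(y_n,\xi_n)+\|y_n-w_n\|^2+D(x_{n+1},\pi_n),\qquad\rho_n\ge0.$$

**Step 1.** *Estimates for an arbitrary point $z\in\operatorname{dom}K$.*

Apply Lemma 2.1(iii) with $t=0$ to $\zeta_n=\xi_n-rm_n$, and then Lemma 2.1(ii) to $\chi_n$. This gives

$$D(z,\chi_n)\le D(z,\xi_n)-D(y_n,\xi_n)-\langle rm_n+\sigma(y_n-w_n),y_n-z\rangle+\frac\sigma2\|y_n-w_n\|^2.\tag{3.4}$$

Taking $z=y_n$ and using the convexity of $D(y_n,\cdot)$, we get $D(y_n,\pi_n)\le L\rho_n^2$. By Lemma 2.1(i), the points $x_n$, $y_n$, $w_n$, $\nabla K^*(\pi_n)$ and $x_{n+1}$ all lie within $L\rho_n$ of one another. Hence $\|d_n-J'(x_{n+1})\|\le L\rho_n$.

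Now apply Lemma 2.1(iii) to the last line of (3.2). Using the convexity of $D(z,\cdot)$ and of $J-\frac\eta2\|\cdot\|^2$, we obtain

$$\begin{aligned}D(z,\xi_{n+1})\le{}&(1-\theta\alpha_n)\big[\beta_nD(z,\xi_n)+(1-\beta_n)D(z,\chi_n)-D(x_{n+1},\pi_n)\big]\\&-\alpha_n\Big[\Phi(x_{n+1})-\Phi(z)+\frac\eta2\|x_{n+1}-z\|^2\Big]+L\alpha_n\rho_n\|x_{n+1}-z\|.\end{aligned}\tag{3.5}$$

**Step 2.** *The estimate at $x^*$.*

By (2.2), (3.1) and (3.4),

$$D(x^*,\chi_n)\le a_n-D(y_n,\xi_n)-\frac\sigma2(\lambda_1^{-1}-1)\|y_n-w_n\|^2.$$

Insert this in (3.5), and apply Young's inequality to $L\alpha_n\rho_ne_n$. For some $c>0$,

$$a_{n+1}\le(1-\theta\alpha_n)a_n-c\rho_n^2-\alpha_n\Big(g_n+\frac\eta2e_n^2\Big)+L\alpha_n^2e_n^2.\tag{3.6}$$

Strong convexity of $\Phi$ gives $g_n\ge2c'e_n^2-L$ with $c'>0$. Therefore

$$a_{n+1}\le(1-\theta\alpha_n)a_n-c\rho_n^2-\alpha_n(c'e_n^2-L).\tag{3.7}$$

If $a_n\to0$, then $x_n\to x^*$ by Lemma 2.1(i), and (3.7) gives $\rho_n\to0$, so $y_n\to x^*$. In (a), (b) and (d) it is thus enough to prove that $a_n\to0$.

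**Step 3.** *The estimate at the points of Lemma 3.3.*

Fix $z\in\operatorname{dom}K$ and $v\in Mz$. Since $M$ and $I-W_n$ are monotone and $W_nz\to Wz$,

$$\begin{aligned}\langle rm_n+\sigma(y_n-w_n),y_n-z\rangle&\ge\langle rv+\sigma(z-W_nz),y_n-z\rangle\\&\ge\ell_{z,v}(x_{n+1})-L\rho_n-o(1)(1+e_n).\end{aligned}$$

Combine this with (3.4) and (3.5). As $\Phi$ is bounded below and $\alpha_n\to0$, we obtain

$$D(z,\xi_{n+1})\le(1-\theta\alpha_n)D(z,\xi_n)-\tau_n\ell_{z,v}(x_{n+1})+L(\rho_n+\rho_n^2)+o(1)(1+e_n^2).$$

Given $\delta>0$, take $z_j,v_j,t_j$ from Lemma 3.3, and put $E_n=\sum_jt_jD(z_j,\xi_n)\ge0$. Since $-\sum_jt_j\ell_{z_j,v_j}(x_{n+1})\le g_n+\delta$,

$$E_{n+1}\le(1-\theta\alpha_n)E_n+\tau_n(g_n+\delta)+L(\rho_n+\rho_n^2)+o(1)(1+e_n^2).\tag{3.8}$$

Here $E_n$, $L$ and the null sequence depend on $\delta$. Note that $g_n$ has opposite signs in (3.6) and (3.8).

**Step 4.** *Proof of* (a).

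We first show that $\{\xi_n\}$ is bounded. Suppose that $K$ is bounded on bounded sets. Then so is $\partial K$, and hence $a_{n+1}$ is bounded over the indices with $c'e_n^2\le L$. At the other indices, (3.7) gives $a_{n+1}\le a_n$. So $\{a_n\}$ is bounded, and therefore so are $\{x_n\}$ and $\{\xi_n\}$.

Suppose instead that $\theta>0$ and $x^*\in\operatorname{int}\operatorname{dom}K$. Then $\{a_n\}$ is bounded by (3.7). Also $K$ is bounded above on a ball of some radius $s_0>0$ about $x^*$, which gives $a_n\ge s_0\|\xi_n\|-L$. Again $\{\xi_n\}$ is bounded.

In both cases $\{e_n\}$ and $\{E_n\}$ are bounded. Since $\xi_n\in\partial K(x_n)$,

$$|g_n-g_{n-1}|\le L\|x_{n+1}-x_n\|\le L\rho_n.$$

Suppose that $\bar a=\limsup a_n>0$. We claim that

$$n_j\to\infty,\quad a_{n_j+1}\to\bar a\quad\Longrightarrow\quad\liminf_jg_{n_j}\ge0.\tag{3.9}$$

Fix $k\ge1$, and sum (3.7) over $n_j-k<n\le n_j$. As $\limsup_ja_{n_j-k+1}\le\bar a$, we get $\rho_{n_j-i}\to0$ for $0\le i<k$. Hence $g_{n_j-i}-g_{n_j}\to0$ for these $i$. Summing (3.8) over the same indices gives

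$$0\le\sup_nE_n+\Big(\sum_{i<k}\tau_{n_j-i}\Big)(g_{n_j}+\delta)+o(1).$$

Thus $\liminf_jg_{n_j}\ge-\delta-\sup_nE_n/(k\tau)$. Letting $k\to\infty$ and then $\delta\to0$ proves (3.9).

Since $K$ is lower semicontinuous and $\{\xi_n\}$ is bounded, there is $s>0$ such that $a_{n+1}\ge\bar a/2$ implies $e_n\ge s$. For such $n$, (3.7) also gives $a_n\ge\bar a/4$, and so

$$\theta a_n+\frac\eta2e_n^2\ge\frac{\theta\bar a}4+\frac{\eta s^2}2=:3\delta_0>0.$$

By (3.9), there is $\omega\in[\bar a/2,\bar a)$ such that, for large $n$, $a_{n+1}\ge\omega$ implies $g_n\ge-\delta_0$. For these $n$, (3.6) yields $a_{n+1}\le a_n-\delta_0\alpha_n$. Lemma 2.2 then gives $\bar a\le\omega$, a contradiction.

**Step 5.** *Proof of* (b), (c) *and* (d).

Now $\alpha_n>0$, and $\varepsilon_n=\alpha_n/\tau_n$ is nonincreasing with $\varepsilon_n\le\alpha_n/\tau$. Put

$$V_n=a_n+\varepsilon_nE_n.$$

Multiply (3.8) by $\varepsilon_n$ and add (3.6). The terms in $g_n$ cancel, and $L\varepsilon_n(\rho_n+\rho_n^2)\le c\rho_n^2+o(\alpha_n)$. We obtain

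$$V_{n+1}+(\varepsilon_n-\varepsilon_{n+1})E_{n+1}\le(1-\theta\alpha_n)V_n-\frac\eta2\alpha_ne_n^2+\delta\alpha_n+o(\alpha_n)(1+e_n^2).\tag{3.10}$$

Let $\theta>0$. Since $e_n^2\le2V_{n+1}/\sigma$, (3.10) gives

$$(1-\theta\alpha_n/2)V_{n+1}\le(1-\theta\alpha_n)V_n+2\delta\alpha_n.$$

Dividing by $1-\theta\alpha_n$, we get $(1+\theta\alpha_n/2)V_{n+1}\le V_n+4\delta\alpha_n$. So $V_{n+1}\ge10\delta/\theta$ implies $V_{n+1}\le V_n-\delta\alpha_n$. By Lemma 2.2, $\limsup a_n\le10\delta/\theta$. As $\delta$ is arbitrary, (b) follows.

Let $\theta=0$, so that $\eta>0$. Then (3.10) gives

$$V_{n+1}+(\varepsilon_n-\varepsilon_{n+1})E_{n+1}\le V_n-\frac\eta4\alpha_ne_n^2+2\delta\alpha_n.\tag{3.11}$$

Summation shows that the quotient in (c) has upper limit at most $8\delta/\eta$. This proves its convergence to zero, and Jensen's inequality gives $\bar x_n\to x^*$.

In case (d) there is $\nu>0$ with $\alpha_n/\alpha_{n+1}\ge1+\nu\alpha_n$. Hence $\varepsilon_n-\varepsilon_{n+1}\ge\nu\alpha_n\varepsilon_{n+1}$. Given $\omega>0$, continuity of the Bregman distance provides $s>0$ such that $a_{n+1}\ge\omega$ implies $e_n\ge s$. Choose $\delta>0$ with $3\delta\le\min\{\nu\omega,\eta s^2/4\}$.

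If $V_{n+1}\ge2\omega$, then $\varepsilon_{n+1}E_{n+1}\ge\omega$ or $e_n\ge s$. In either case (3.11) gives $V_{n+1}\le V_n-\delta\alpha_n$. By Lemma 2.2, $a_n<2\omega$ for large $n$. Since $\omega$ is arbitrary, the proof is complete. ∎

**Corollary 3.1.** *Let $K:H\to\mathbb R$ be differentiable and strongly convex, and let $S_r$ be firmly nonexpansive. Assume* (H1)–(H3), *$\Gamma\ne\emptyset$, strong convexity of $J$, and* (3.3). *Then the sequences in* (1.1) *converge strongly to the solution of OP.*

**Proof.** The mapping $S_r$ is onto, because $K'$ is onto and $\operatorname{dom}M=H$. By Minty's theorem, $\tilde M=(S_r^{-1}-I)/r$ is maximal monotone. It has domain $H$ and zero set $F(S_r)=\Omega$. The bifunction $\tilde\Theta(x,y)=\max_{v\in\tilde Mx}\langle v,y-x\rangle$ satisfies (H1)–(H3), and its associated operator is $\tilde M$. Apply Theorem 3.1(a) to $\tilde\Theta$, with $\varphi=0$, $\theta=0$ and the kernel $\frac12\|\cdot\|^2$. ∎

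**Remark 3.1.** Corollary 3.1 contains [1, Theorem 3.1]; the lower semicontinuity in (H3) is automatic there because $\dim H<\infty$. We read the bound on $\gamma$ in [1] as $\gamma\kappa<1+\mu\bar\gamma$. The printed bound $\gamma\kappa<(1+\mu)\bar\gamma$ implies this when $\bar\gamma\le1$. For $\bar\gamma>1$ it admits objectives that are unbounded below, such as $H=\mathbb R$, $A=2$, $\mu=1$, $\gamma f(x)=7x/2$.

**Corollary 3.2.** *Assume* (H1)–(H3). *Let $K$ be proper, lower semicontinuous and strongly convex, with $\Omega\cap\operatorname{dom}K\ne\emptyset$. Let $\alpha_n\in(0,1)$ be nonincreasing, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the iteration*

$$\xi_n\in\zeta_n+rMy_n,\qquad\zeta_n\in\partial K(y_n),\qquad\xi_{n+1}=\alpha_nu+(1-\alpha_n)\zeta_n$$

*produces a sequence $y_n$ that converges strongly to the minimizer of $K-\langle u,\cdot\rangle$ over $\Omega$.*

**Proof.** In Theorem 3.1(b) take $T_i=I$, $\beta_n=0$, $\theta=1$, $\mu=0$, $h=\frac12\|\cdot\|^2$ and $d_n=J'(x_n)=-u$. ∎

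The next result shows that (1.1) has to be modified if other kernels are to be admitted.

**Proposition 3.1.** *Let $\dim H\ge2$. Let $K:H\to\mathbb R$ be differentiable and strongly convex, and suppose that $K'$ is not of the form $x\mapsto cx+x_0$. For any $r,\lambda_i,A,f,\mu,\gamma,\alpha_n,\beta_n$, there are a Lipschitz convex $\varphi$, nonexpansive $T_i$, and points $u,x_1$ such that, with $\Theta=0$, the set $\Gamma$ is nonempty but the sequence $x_n$ in* (1.1) *is constant and lies outside $\Omega$.*

**Proof.** Suppose that $K'(x)-K'(y)=c(x,y)(x-y)$ for all $x\ne y$. Summing around the triangle $0,x,y$ gives $c(x,0)=c(y,0)$ whenever $x,y$ are linearly independent. Then $c(\cdot,0)$ is constant, contrary to the hypothesis. So there are $x,y$ for which $d=K'(x)-K'(y)$ and $x-y$ are linearly independent.

Put $\varphi(z)=r^{-1}\max\{0,\langle d,z-y\rangle\}$. Then $\Omega=\{z:\langle d,z-y\rangle\le0\}$, and $x\notin\Omega$ by strong convexity. Also $S_rx=y$, because $d\in r\,\partial\varphi(y)$.

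Let $y'=y+(x-y)/\lambda_1$. Let $T_1$ be the projection onto $\{z:\langle x-y,z-y'\rangle\ge0\}$, and let $T_i=I$ for $i\ge2$. The two half-spaces have independent normals, so $\Gamma\ne\emptyset$. Moreover $T_1y=y'$, so $W_ny=x$. With $u=(I+\mu A)x-\gamma f(x)$ and $x_1=x$, (1.1) gives $x_n=x$ for all $n$. ∎

Finally, we show that (3.3) alone does not suffice for a general kernel.

**Example 3.1.** Let $H=\mathbb R^2$, and let $K=\frac12\|\cdot\|^2$ on $C=\{(s,t):t\ge0\}$, with $K=\infty$ elsewhere. Take

$$M(s,t)=(-t,s),\qquad\Theta(x,y)=\langle Mx,y-x\rangle,\qquad u=(-1,0),$$

together with $\varphi=h=0$, $\mu=\beta_n=0$, $r=\sigma=1$, $T_i=I$, any $\theta\ge0$, and the first choice of $d_n$. Then $\Gamma=[0,\infty)\times\{0\}$ and $x^*=0$.

If $\xi=(p,q)$, then $\nabla K^*(\xi)=(p,\max\{q,0\})$, and (2.1) gives

$$\zeta=(p,\,q-p)\ \text{ if }q\le p,\qquad\zeta=\tfrac12(p+q,\,q-p)\ \text{ if }q>p.$$

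In the region $q\le p$, a step of size $\alpha$ is therefore

$$p\mapsto p-\alpha\big(1+(1+\theta)p\big),\qquad q\mapsto(1-\theta\alpha)(q-p).$$

We construct $\{\alpha_n\}$ in stages. Stage $k$ starts with $p>0$ and $q\le p$, and has three phases.

1. Take steps with $\alpha=0$. They keep $p$ fixed and make $q$ as negative as we wish.
2. Take $N_k\ge1/\alpha$ steps with $\alpha=1/((k+1)(1+\theta))$. The recursion for $p$ tends to $-1/(1+\theta)$. So we can choose $N_k$, independently of the length of phase 1, so that the first coordinates of the iterate and of the weighted mean end below $-1/(2+2\theta)$. If phase 1 is long enough, $q\le p$ holds throughout.
3. Take $\alpha=0$ again. Now $q$ increases until $p<q\le0$. Each further step rotates $\xi$ clockwise by $\pi/4$ and shrinks it, until $p>0$ and $q\le p$.

The resulting sequence satisfies (3.3), but neither $x_n$ nor $\bar x_n$ converges to $x^*$.

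**Remark 3.2.** When $\theta=0$ and neither (a) nor (d) applies, we have proved only the averaged convergence in (c). We do not know whether nonincreasing parameters always make the iterates themselves converge in that case.
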